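# HOW LONG THE DEFLATED BLOCK CONJUGATE GRADIENT ALGORITHM AVOIDS BREAKDOWN WITH RADEMACHER RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflated block conjugate gradient algorithm of J. Chen was designed for random sign right-hand sides and was observed never to break down. We study how far this observation can be turned into a guarantee in exact arithmetic. Suppose that the deflated, preconditioned matrix is fixed and has $N$ distinct nonzero eigenvalues. With $s$ right-hand sides, the blocks keep full rank for $\lfloor N/(s+4)\rfloor$ steps, except with probability $0.77^{N/(s+4)}$. For a simple spectrum, no right-hand sides allow more than $N/s$ steps. If the $N$ eigenvalues are $\Delta$ apart, then, except with probability $0.96^N$, every symmetric perturbation that causes a breakdown within $N/(5s)$ steps has norm at least $\Delta$ divided by a polynomial in the dimension and in the condition numbers involved. For Gaussian right-hand sides, a bound of this kind holds for $N/s$ steps. Two examples mark the limits. For a matrix of order $n$ and fixed $s$, random signs can lose rank after about $(1-2^{-s})n/s$ steps, and this is the worst case when the eigenvalues are generic. For $s=2$, the residual blocks can be superpolynomially ill-conditioned even though the process is polynomially far from breakdown.

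**Key words.** Block conjugate gradient, block Lanczos, breakdown, Rademacher vectors, random Krylov matrices

**AMS subject classifications.** 65F10, 15B52, 68W20

**1. Introduction.** The block conjugate gradient (block CG) algorithm [18] solves a symmetric positive definite system with $s$ right-hand sides at once. Unlike the single-vector iteration, it can break down, because the columns of a block may become linearly dependent. J. Chen [4] combined block CG with deflation and applied it to Gaussian process maximum likelihood estimation, where a trace estimator supplies right-hand sides with independent Rademacher ($\pm1$) entries. Section 4.2 of that paper argues heuristically that independent, equally scaled right-hand sides reduce the risk of breakdown, and it reports that none occurred. This paper considers what can be proved in that direction for an arbitrary matrix.

Most of the literature on breakdown concerns remedies, such as reducing the block size [16, 18] or reorganizing the recurrences [8, 21]. Its likelihood has been studied through the block Krylov matrix. For a Gaussian starting block and a simple spectrum, this matrix has full rank almost surely, by a polynomial identity argument [5, 12]. Peng and Vempala [19] and Nie [15] bounded its smallest singular value. T. Chen, Epperly, Meyer, Musco, and Rao [5, Theorem 4.1] extended the bound to all block sizes, and determinant estimates for Gaussian blocks are developed in [20].

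These results leave two questions open. First, they rely on Gaussian entries. Random signs take too few values for the polynomial identity argument, and in the eigenvector basis they are dependent and may vanish. Second, the bound in [5] contains the eigenvalue gap raised to the power $6(j-1)$, where $j$ is the number of blocks. Some exponential decay is unavoidable, since the monomial basis is ill-conditioned [1]. Hence the smallest singular value of the Krylov matrix can certify only that a breakdown requires a perturbation of exponentially small size. We know of no earlier guarantee for sign blocks and arbitrary real matrices, and of no published polynomial bound on the distance to breakdown for general block sizes, even in the Gaussian case.

In this paper we address both questions in exact arithmetic. With $N$ distinct nonzero eigenvalues, random signs last $\lfloor N/(s+4)\rfloor$ steps, except with probability exponentially small in $N/s$. If these eigenvalues are $\Delta$ apart, the distance to breakdown is, with high probability, at least $\Delta$ divided by a polynomial whose degree does not depend on the number of steps. We prove this for $N/(5s)$ steps with signs and for $N/s$ steps with Gaussians. The two main tools are a count of the sign vectors near an algebraic variety and a lemma that converts a perturbation of the matrix into one of the right-hand sides. Examples then show that the Gaussian step count is not attainable with signs, and that for $s=2$ the polynomial bound does not extend to the residual blocks. The next section fixes the notation.

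**2. Breakdown and block Krylov matrices.** Let $A\in\mathbb R^{n\times n}$ and the preconditioner $M$ be symmetric positive definite, with $n\ge2$. Let the deflation matrix $W$ have full column rank; it may be empty. All three are fixed independently of $B=[\mathbf b^{(1)},\dots,\mathbf b^{(s)}]$. We call $B$ *Rademacher* or *Gaussian* if its entries are independent uniform signs or independent standard normal variables, respectively. Unmarked norms are Euclidean or spectral, and $\kappa$ is the spectral condition number.

Algorithm 1 of [4], applied to $AX=B$ with a zero initial guess, generates residual blocks $R_l$, preconditioned residuals $Z_l=MR_l$, and search directions $P_l$. Each step inverts $P_l^TAP_l$ and $Z_l^TR_l$. Define

$$C=A-AW(W^TAW)^{-1}W^TA,\qquad T=M^{1/2}CM^{1/2},\qquad G=M^{1/2}CA^{-1},$$

and write

$$K_j(T,R)=[R,\,TR,\,\dots,\,T^{j-1}R].$$

Then $M^{1/2}R_0=GB$. As long as the iteration is defined, the blocks $M^{1/2}R_0,\dots,M^{1/2}R_{j-1}$ are mutually orthogonal and span the range of $K_j(T,GB)$, and $P_l$ has full rank exactly when $R_l$ does [4, 18]. The number of steps completed with blocks of full rank is therefore

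$$J=\max\{j\ge0:\ \operatorname{rank}K_j(T,GB)=js\}.$$

As in [4], a loss of rank caused by convergence counts as a breakdown. Clearly $J\le\operatorname{rank}(T)/s$. The *distance to breakdown* within $j$ steps is

$$\rho_j=\inf\{\|E\|:\ E=E^T\in\mathbb R^{n\times n},\ \operatorname{rank}K_j(T+E,GB)<js\}.$$

The perturbation $E$ is allowed to depend on $B$.

Let $\lambda_1,\dots,\lambda_N$ be any $N$ distinct nonzero eigenvalues of $T$. Nothing is assumed about the others. Let $U=[\mathbf u_1,\dots,\mathbf u_N]$ hold corresponding orthonormal eigenvectors, and set

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad F=U^TG,\qquad \chi=\|G\|\,\|M^{-1/2}\|.$$

The identity $CA^{-1}C=C$ gives $GM^{-1/2}T=T$, and hence

$$FM^{-1/2}U=I_N. \tag{2.1}$$

Thus $F$ has full row rank and $\chi\ge1$. Without preconditioning and deflation, $\chi=1$. In general, with $\tilde A=M^{1/2}AM^{1/2}$, we have $G=\tilde A^{1/2}\Pi\tilde A^{-1/2}M^{1/2}$ for an orthogonal projector $\Pi$, so that $\chi^2\le\kappa(M)\kappa(\tilde A)$.

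Since $U^TK_j(T,GB)=K_j(\Lambda,FB)$, the event $J<j$ implies that $K_j(\Lambda,FB)$ has dependent columns. The latter means that some nonzero polynomial $\mathbf p$ of degree less than $j$, with values in $\mathbb R^s$, satisfies

$$\mathbf u_i^TGB\,\mathbf p(\lambda_i)=0,\qquad i=1,\dots,N. \tag{2.2}$$

**3. Lower bounds.** For a fixed $\mathbf p$, the equations (2.2) define a linear subspace of matrices $B$. A subspace of codimension $c$ contains at most a fraction $2^{-c}$ of all sign vectors [17], because $c$ of the coordinates are determined by the others. The difficulty is that $\mathbf p$ ranges over a continuum. We therefore treat the union of these subspaces as an algebraic variety.

**3.1. Sign vectors near a variety.** We use the following classical facts. Volume is $2d$-dimensional, and $\omega_d=\pi^d/d!$.

1. A closed analytic subset of pure dimension $d$ of an open ball of radius $r$ in $\mathbb C^\nu$ has volume at least $\omega_dr^{2d}$ if it contains the center (Lelong's inequality; see [6]).
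2. An algebraic variety of pure dimension $d$ and degree $D$ has volume at most $D\omega_dr^{2d}$ in any ball of radius $r$ [6].
3. The intersection of an irreducible variety of degree $D$ with $d$ quadrics has at most $2^dD$ isolated points [10].
4. A system of $h$ bilinear equations on $\mathbb P^{h-k}\times\mathbb P^k$ has at most $\binom hk$ isolated solutions [10, 14].

The case $\delta=0$ of the next lemma is the Schwartz–Zippel bound for varieties; see [2]. The use of Lelong's inequality to study nearness to ill-posed problems goes back at least to Demmel [7].

**LEMMA 3.1.** *Let $\mathcal X\subset\mathbb C^\nu$ be an irreducible variety of dimension $d$ and degree $D$, and let $0\le\delta\le1/10$. At most $2^dDe^{6\nu\delta}$ points of $\{\pm1\}^\nu$ lie within distance $\delta$ of $\mathcal X$.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. The map $\phi(\mathbf x)=(x_1^2,\dots,x_\nu^2)$ is finite. Hence $\mathcal Y=\phi(\mathcal X)$ is an irreducible variety of dimension $d$, and all its points outside a proper subvariety have the same number $g$ of preimages in $\mathcal X$. A generic affine subspace of codimension $d$ meets $\mathcal Y$ in $\deg\mathcal Y$ such points. Their preimages form the intersection of $\mathcal X$ with $d$ quadrics, so fact 3 gives $g\deg\mathcal Y\le2^dD$.

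Let $\mathcal B$ be the open unit ball centered at $\mathbf 1=(1,\dots,1)$. The principal square roots of the coordinates are holomorphic on $\mathcal B$. For each sign vector $\mathbf b$, the set

$$\mathcal Y_{\mathbf b}=\{\mathbf y\in\mathcal B:\ (b_1\sqrt{y_1},\dots,b_\nu\sqrt{y_\nu})\in\mathcal X\}$$

is either empty or a closed analytic subset of $\mathcal B$ of pure dimension $d$. Almost every point of $\mathcal Y\cap\mathcal B$ belongs to exactly $g$ of these sets. By fact 2,

$$\sum_{\mathbf b}\operatorname{vol}\mathcal Y_{\mathbf b}=g\operatorname{vol}(\mathcal Y\cap\mathcal B)\le2^dD\,\omega_d. \tag{3.1}$$

Suppose that $\mathbf x\in\mathcal X$ and $\|\mathbf x-\mathbf b\|\le\delta$. Then $\|\phi(\mathbf x)-\mathbf 1\|\le(2+\delta)\delta\le2.1\delta$. Moreover $\phi(\mathbf x)\in\mathcal Y_{\mathbf b}$, because $\operatorname{Re}(b_ix_i)>0$ for all $i$. Fact 1, applied to the ball of radius $1-2.1\delta$ about $\phi(\mathbf x)$, gives

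$$\operatorname{vol}\mathcal Y_{\mathbf b}\ge\omega_d(1-2.1\delta)^{2d}\ge\omega_de^{-6\nu\delta}.$$

Comparison with (3.1) completes the proof. $\square$

We apply this to a family of subspaces whose equations depend linearly on a parameter.

**LEMMA 3.2.** *Let $L(p)\in\mathbb C^{h\times\nu}$ depend linearly on $p\in\mathbb C^m$. Assume that, for every $r\ge1$, the set of $p\in\mathbb P^{m-1}$ with $\operatorname{rank}L(p)\le h-r$ is empty or has codimension at least $r$. Let $\mathcal X=\bigcup_{p\ne0}\ker L(p)$. Then, for a uniform sign vector $\mathbf b$ and $0\le\delta\le1/10$,*

$$\Pr\{\operatorname{dist}(\mathbf b,\mathcal X)\le\delta\}\le e^{6\nu\delta}\sum_{k<m}\binom hk2^{k-h}\le e^{6\nu\delta}\,8^{m-1}\left(\frac58\right)^h.$$

*Proof.* Let $\mathcal Z=\{(\mathbf x,p)\in\mathbb C^\nu\times\mathbb P^{m-1}:L(p)\mathbf x=0\}$. The parameters of rank $h-r$ form a set of dimension at most $m-1-r$, and the fibers over them have dimension $\nu-h+r$. Thus $\dim\mathcal Z\le\nu-h+m-1$. Since $\mathcal Z$ is defined by $h$ equations, every component has exactly this dimension.

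The projection of a component to $\mathbb C^\nu$ is a closed irreducible variety. Its dimension is $\nu-h+k$ for some $0\le k\le\min(h,m-1)$, and all fibers over it have dimension at least $m-1-k$. The union of these projections is $\mathcal X$. Let $D_k$ be the sum of the degrees of the distinct projections with a given $k$.

Take a generic affine subspace $\mathcal S\subset\mathbb C^\nu$ of dimension $h-k$ and a generic projective subspace $\mathcal H\subset\mathbb P^{m-1}$ of dimension $k$. Together they impose $\dim\mathcal Z$ generic hyperplane conditions, each of which lowers the dimension. Hence $\mathcal Z\cap(\mathcal S\times\mathcal H)$ is finite, and by fact 4 it has at most $\binom hk$ points.

On the other hand, $\mathcal S$ meets the projections in question in $D_k$ distinct points. The fiber over each of them is a projective variety of dimension at least $m-1-k$, and so it meets $\mathcal H$. Therefore $D_k\le\binom hk$.

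Lemma 3.1 now gives the first inequality. For the second, multiply the $k$th term by $8^{m-1-k}\ge1$ and use the binomial theorem. $\square$

**3.2. Time of the first breakdown.** Applying Lemma 3.2 to all of $B$ at once would lose a constant factor in the number of steps. We avoid this loss by revealing one column at a time, as is customary for random sign matrices [13] and as was done for Gaussian Krylov matrices in [5, 19].

**THEOREM 3.3.** *Let $T$ have at least $N$ distinct nonzero eigenvalues, and let $B$ be Rademacher. For all $s,j\ge1$,*

$$\Pr\{J<j\}\le8^j\left(\frac58\right)^{N-(s-1)j}.$$

*In particular, $J\ge\lfloor N/(s+4)\rfloor$ with probability at least $1-0.77^{N/(s+4)}$.*

*Proof.* We may assume $N>(s-1)j$, since otherwise the bound exceeds one. Let $\mathcal V_a\subset\mathbb C^N$ be spanned by the vectors $\Lambda^lF\mathbf b^{(i)}$ with $l<j$ and $i\le a$. If $J<j$, there is a first $a$ with $\dim\mathcal V_a<aj$. For this $a$ we have $\dim\mathcal V_{a-1}=(a-1)j$, and

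$$p(\Lambda)F\mathbf b^{(a)}\in\mathcal V_{a-1} \tag{3.2}$$

for some nonzero scalar polynomial $p$ of degree less than $j$.

Fix $a$, and condition on values of the earlier columns for which $\dim\mathcal V_{a-1}=(a-1)j$. Put $h=N-(a-1)j$. Let $Q:\mathbb C^N\to\mathbb C^h$ be a surjection with kernel $\mathcal V_{a-1}$, and define $L(p)=Qp(\Lambda)F$.

Both $Q$ and $F$ are surjective. Hence $\operatorname{rank}L(p)\le h-r$ requires $p$ to vanish at $r$ of the $\lambda_i$. This condition has codimension $r$ if $r<j$ and is impossible otherwise. Lemma 3.2 with $m=j$ and $\delta=0$ therefore bounds the conditional probability of (3.2) by $8^{j-1}(5/8)^{N-(a-1)j}$.

The sum of these bounds over $a\le s$ is at most $8/3$ times its last term, which proves the first claim. The resulting bound increases with $j$. At $j=N/(s+4)$ it equals $(3125/4096)^j\le0.77^j$. $\square$

The proof also allows the first column to be a fixed data vector, as in the application of [4], provided that $F\mathbf b^{(1)}$ has at least $j$ nonzero entries.

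For illustration, take the largest sizes in [4, Table 5.1], namely $n=16384$, $s=50$, and 100 deflation vectors. If the nonzero eigenvalues of $T$ are simple, then no right-hand sides give $J>325$. Rademacher ones give $J\ge301$ except with probability below $10^{-34}$.

**3.3. Distance to breakdown.** Lemma 3.2 tolerates perturbations of $B$, whereas $\rho_j$ concerns perturbations of $T$. A direct estimate of $(T+E)^l-T^l$ would bring in the conditioning of the monomial basis. The following lemma avoids this by working with the direction of the vector $\mathbf p(\lambda)$. That direction can turn quickly only near an approximate common zero of the components, and such zeros can be made exact.

**LEMMA 3.4.** *Let $|\lambda_i-\lambda_l|\ge\Delta$ for $i\ne l$, let $j\le N$, and let $0<\zeta\le1/(8j)$. For any $B\in\mathbb R^{n\times s}$ with $\rho_j<\zeta^2\Delta$, there is a real matrix $B'$ such that $K_j(\Lambda,FB')$ has dependent columns and*

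$$\|B-B'\|_F\le16\chi j\zeta\sqrt N\,\|B\|_F.$$

*Proof.* Write $R=GB$. Choose a symmetric $E$ with $\|E\|\le\zeta^2\Delta$ for which $K_j(T+E,R)$ has dependent columns. Let $(\mu_k,\mathbf v_k)$ be a complete orthonormal set of eigenpairs of $T+E$. There is a nonzero real vector polynomial $\mathbf p$ of degree less than $j$ with

$$\mathbf v_k^TR\,\mathbf p(\mu_k)=0\quad\text{for all }k. \tag{3.3}$$

The polynomial $\sum_ap_a(\lambda)^2$ is nonnegative on $\mathbb R$. It therefore equals $|q(\lambda)|^2$ there, for a complex polynomial $q$ with $\deg q=\deg\mathbf p$ and no zeros in the open upper half-plane. The rational function $\mathbf p/q$ has norm one on $\mathbb R$, so its real singularities are removable, and it is bounded at infinity. By the maximum principle and the reality of $\mathbf p$,

$$\|\mathbf p(\bar z)\|=\|\mathbf p(z)\|\le|q(z)|\qquad(\operatorname{Im}z\ge0). \tag{3.4}$$

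Let $I$ be the set of indices $i$ for which $q$ has a zero $z_i$ with $|z_i-\lambda_i|<\zeta\Delta$. The $z_i$ are distinct, so $|I|<j$.

We first show that (2.2) holds approximately outside $I$. Fix $i\notin I$ and put $r=\zeta\Delta/j$. On the disk $|z-\lambda_i|\le r$, the modulus of each linear factor of $q$ is at most $1+1/j$ times its value at $\lambda_i$. By (3.4), $\|\mathbf p(z)\|\le e\|\mathbf p(\lambda_i)\|$ on the disk. The Schwarz lemma then gives

$$\|\mathbf p(z)-\mathbf p(\lambda_i)\|\le\frac4r\,|z-\lambda_i|\,\|\mathbf p(\lambda_i)\|.$$

For real $\mu$, let $\mathbf g(\mu)=\mathbf p(\mu)$ if $|\mu-\lambda_i|\le r$, and let $\mathbf g(\mu)=0$ otherwise. The last inequality holds for every real $z=\mu$ with $\mathbf g(\mu)$ in place of $\mathbf p(z)$. By (3.3),

$$\mathbf u_i^TR\,\mathbf p(\lambda_i)=\sum_k(\mathbf u_i^T\mathbf v_k)\,\mathbf v_k^TR\,\bigl(\mathbf p(\lambda_i)-\mathbf g(\mu_k)\bigr).$$

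Since $\sum_k(\mathbf u_i^T\mathbf v_k)^2(\mu_k-\lambda_i)^2=\|E\mathbf u_i\|^2$, the Cauchy–Schwarz inequality yields

$$|\mathbf u_i^TR\,\mathbf p(\lambda_i)|\le\frac4r\|E\|\,\|R\|_F\|\mathbf p(\lambda_i)\|\le4j\zeta\|R\|_F\|\mathbf p(\lambda_i)\|. \tag{3.5}$$

Next we modify $\mathbf p$ so that it vanishes at the nodes indexed by $I$. Let $I'=\{i\in I:q(\lambda_i)\ne0\}$, and for $i\in I'$ define

$$w_i(\lambda)=\frac{\lambda_i-z_i}{\lambda-z_i}.$$

Then $w_i(\lambda_i)=1$, and $|w_i(\lambda_l)|\le2\zeta$ for $l\ne i$. The linear system

$$\sum_{i\in I'}w_i(\lambda_l)\,\mathbf c_i=\frac{\mathbf p(\lambda_l)}{q(\lambda_l)},\qquad l\in I',$$

has unit diagonal, absolute off-diagonal row sums at most $2j\zeta\le1/4$, and right-hand sides of norm one. It therefore has a solution $\mathbf c_i\in\mathbb C^s$ with all $\|\mathbf c_i\|\le2$. Each $qw_i$ is a polynomial, so we may define

$$\hat{\mathbf p}=\mathbf p-\operatorname{Re}\sum_{i\in I'}qw_i\,\mathbf c_i,$$

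taking real parts coefficientwise. This is a real vector polynomial of degree less than $j$.

By construction, $\hat{\mathbf p}(\lambda_l)=0$ for $l\in I'$. The same holds for $l\in I\setminus I'$, where $\mathbf p$ and all the $qw_i$ vanish. For $l\notin I$,

$$\|\hat{\mathbf p}(\lambda_l)-\mathbf p(\lambda_l)\|\le4j\zeta\|\mathbf p(\lambda_l)\|\le\tfrac12\|\mathbf p(\lambda_l)\|. \tag{3.6}$$

Such an index $l$ exists because $|I|<N$, and it has $\mathbf p(\lambda_l)\ne0$. Thus $\hat{\mathbf p}\ne0$.

Finally, for $l\notin I$ let $\mathbf y_l=\hat{\mathbf p}(\lambda_l)/\|\hat{\mathbf p}(\lambda_l)\|$. From (3.5) and (3.6) we obtain $|\mathbf u_l^TR\mathbf y_l|\le16j\zeta\|R\|_F$. Let $H\in\mathbb R^{N\times s}$ have rows $(\mathbf u_l^TR\mathbf y_l)\mathbf y_l^T$ for $l\notin I$ and zero rows otherwise. Set $B'=B-M^{-1/2}UH$.

By (2.1), $FB'=U^TR-H$. Row $l$ of this matrix annihilates $\hat{\mathbf p}(\lambda_l)$ for every $l$, so $K_j(\Lambda,FB')$ has dependent columns. The norm bound follows from $\|H\|_F\le16j\zeta\sqrt N\|G\|\|B\|_F$. $\square$

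**THEOREM 3.5.** *Let $T$ have $N$ nonzero eigenvalues that are pairwise at least $\Delta$ apart, let $B$ be Rademacher, and let $1\le j\le N/(5s)$. With probability at least $1-0.96^N$,*

$$\rho_j\ge\frac{\Delta}{3\cdot10^6\,\chi^2s\,n^4}.$$

*Proof.* Regard (2.2) as $N$ equations $L(\mathbf p)B=0$ in $\nu=ns$ unknowns, where $\mathbf p$ has $m=sj$ complex coefficients. The rows of $F$ are independent, so the rank of $L(\mathbf p)$ is the number of nodes with $\mathbf p(\lambda_i)\ne0$. Vanishing at $r$ nodes has codimension $sr$ if $r<j$ and is impossible otherwise. Thus Lemma 3.2 applies. Let $\mathcal X$ be the union of the kernels.

Take $\zeta=1/(1600\chi\sqrt s\,n^2)$, which is at most $1/(8j)$. If $\rho_j<\zeta^2\Delta$, then Lemma 3.4 and $\|B\|_F=\sqrt{ns}$ give

$$\operatorname{dist}(B,\mathcal X)\le\frac{j\sqrt{Nn}}{100n^2}\le\frac{N}{500ns}.$$

Since $m\le N/5$, Lemma 3.2 bounds the probability of this event by

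$$\left(e^{0.012}\cdot8^{1/5}\cdot\frac58\right)^N\le0.96^N.\qquad\square$$

For Gaussian blocks, we replace Lemma 3.2 by a tube estimate of Bürgisser, Cucker, and Lotz [3, Theorem 21.1]. Let $\Sigma\subset\mathbb R^{p+1}$ be the zero set of a nonzero homogeneous polynomial of degree $d$, and let $\mathbf x$ be uniform on the unit sphere. Then

$$\Pr\{\operatorname{dist}(\mathbf x,\Sigma)\le\delta\}\le26\,dp\,\delta\qquad\text{if }(2d+1)p\,\delta\le1. \tag{3.7}$$

**THEOREM 3.6.** *Let $T$ be as in Theorem 3.5, let $B$ be Gaussian, let $1\le j\le N/s$, and let $0<\eta<1$. With probability at least $1-\eta$,*

$$\rho_j\ge\frac{\eta^2\Delta}{2\cdot10^5\,\chi^2n^7}.$$

*Proof.* Discard eigenvalues so that $N=sj$. Then $\det K_j(\Lambda,FB)$ is a homogeneous polynomial of degree $N$ in $B$. It is not identically zero. Indeed, we can choose $B$ so that the rows of $FB$ are the $s$ coordinate vectors, each taken $j$ times, and the determinant is then a product of Vandermonde determinants up to sign. Let $\Sigma$ be its real zero set.

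Take $\zeta=\eta/(416\chi n^{7/2})$. If $\rho_j<\zeta^2\Delta$, then Lemma 3.4 and $sj\le n$ give

$$\operatorname{dist}(B,\Sigma)\le\frac{\eta}{26n^2s}\|B\|_F.$$

By (3.7) with $d=N$ and $p=ns-1$, this event has probability at most $\eta$. $\square$

The linear dependence on $\Delta$ in both theorems is optimal. If $T$ has the eigenvalues $1,1+\Delta,\dots,1+(n-1)\Delta$, then the choice $E=I-T$ shows that $\rho_2\le n\Delta$.

The distance to breakdown also controls the coefficients of the block Lanczos recursion that underlies the algorithm. For $l<J$, let $\hat R_l$ be an orthonormal basis of the range of $M^{1/2}R_l$. The off-diagonal blocks of the block tridiagonal Lanczos matrix are $\tau_l=\hat R_l^TT\hat R_{l-1}$.

**COROLLARY 3.7.** *Under the hypotheses of Theorem 3.5 or Theorem 3.6, and with the probability stated there, the lower bound for $\rho_j$ also holds for $\sigma_{\min}(\tau_l)$, simultaneously for all $1\le l<j$.*

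*Proof.* Since $\rho_j>0$, we have $J\ge j$. Choose a unit vector $\mathbf y$ with $\|\tau_l\mathbf y\|=\sigma_{\min}(\tau_l)$, and put

$$\mathbf q=\hat R_{l-1}\mathbf y,\qquad \mathbf w=\hat R_l\tau_l\mathbf y,\qquad E=-\mathbf w\mathbf q^T-\mathbf q\mathbf w^T.$$

Then $\|E\|=\sigma_{\min}(\tau_l)$. The matrix $E$ annihilates $\hat R_0,\dots,\hat R_{l-2}$, so $K_l(T+E,GB)=K_l(T,GB)$. The vector $(T+E)\mathbf q=T\mathbf q-\mathbf w$ lies in the range of this Krylov matrix. The next block therefore adds at most $s-1$ dimensions, and $\|E\|\ge\rho_{l+1}\ge\rho_j$. $\square$

**4. Limits of the bounds.** In this section $M=I$ and there is no deflation, so that $T=A$ and $G=I$. We examine two natural strengthenings of the preceding results.

**4.1. Early loss of rank.** With a simple spectrum, Gaussian right-hand sides give $J=\lfloor n/s\rfloor$ almost surely. Signs need not do as well, even for a tridiagonal matrix.

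**THEOREM 4.1.** *Let $n$ be even, and let $U$ be block diagonal with blocks $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Let $A=U\Lambda U^T$ have any positive eigenvalues, and let $B$ be Rademacher. For every $\varepsilon>0$,*

$$\Pr\{J>(1-2^{-s}+\varepsilon)\,n/s\}\le e^{-4\varepsilon^2n}.$$

*If $s$ divides $n$, then also $\Pr\{J<n/s\}\ge1-\exp(-n2^{-s})$.*

*Proof.* A pair of rows of $B$ produces a zero row of $U^TB$ exactly when the two rows are equal or opposite. The number $Y$ of zero rows is therefore binomial with parameters $n/2$ and $2^{1-s}$. These rows remain zero in $K_j(\Lambda,U^TB)$, so $J\le(n-Y)/s$. The first claim follows from Hoeffding's inequality. The second follows from $\Pr\{Y=0\}\le\exp(-n2^{-s})$. $\square$

When the eigenvalues avoid a set of measure zero, no other choice of eigenvectors is essentially worse.

**THEOREM 4.2.** *For every orthogonal $U\in\mathbb R^{n\times n}$ and every $s$, there is a nonzero polynomial $\Phi$ with the following property. Let $A=U\Lambda U^T$ be positive definite with $\Phi(\lambda_1,\dots,\lambda_n)\ne0$, and let $B$ be Rademacher.*

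1. *If $0<\varepsilon<1$ and $j\le(1-\varepsilon)(1-2^{-s})\,n/s$, then $\Pr\{J<j\}\le2^{s+s^2/4}e^{-\varepsilon^2n/2}$.*
2. *If $s\ge32$ and $n\ge10s$, then $\Pr\{J<\lfloor n/s\rfloor\}\le(n+1)2^{-s}$.*

*Proof.* By Laplace expansion, the minor of $K_j(\Lambda,U^TB)$ on a given set of $js$ rows equals

$$\sum_{(S_0,\dots,S_{j-1})}\pm\prod_{l=0}^{j-1}\Bigl(\det(U^TB)_{S_l}\prod_{i\in S_l}\lambda_i^l\Bigr).$$

The sum runs over the ordered partitions of these rows into sets of size $s$, and different partitions give different monomials. Let $\Phi$ be the product, over all sign matrices $B$ and all $j\le n/s$, of those minors that are nonzero as polynomials in the $\lambda_i$. If $\Phi(\lambda_1,\dots,\lambda_n)\ne0$, then $J\ge j$ exactly when the rows of $U^TB$ contain $j$ disjoint bases of $\mathbb R^s$.

By Edmonds' base packing theorem [9], such bases exist exactly when $n-|S|\ge j(s-\operatorname{rank}S)$ for every set $S$ of rows. Let $Y_k$ be the largest size of a set of rows of rank at most $s-k$. Then

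$$J<j\iff Y_k>n-jk\ \text{ for some }1\le k\le s. \tag{4.1}$$

Fix a set of $r$ rows. If it has rank at most $s-k$, then some $k$ columns of this submatrix lie in the span of the others. Conditionally on those others, each of the $k$ corresponding columns of $B$ must lie in a subspace of codimension at least $r-s+k$. Hence the probability of this event is at most $c_k2^{-kr}$, where $c_k=\binom sk2^{k(s-k)}$. It follows that

$$\mathbb E\binom{Y_k}{r}\le c_k\binom nr2^{-kr}\qquad(r\ge0). \tag{4.2}$$

For the first claim, (4.2) gives $\mathbb E(1+x)^{Y_k}\le c_k(1+2^{-k}x)^n$ for $x\ge0$. The right side is $c_k$ times the corresponding expectation for a binomial variable, so the Chernoff–Hoeffding argument yields

$$\Pr\{Y_k\ge(2^{-k}+\varepsilon/2)n\}\le c_ke^{-\varepsilon^2n/2}.$$

Because $(1-2^{-k})/k$ decreases with $k$, we have $jk\le(1-\varepsilon)(1-2^{-k})n$. Thus $n-jk\ge(2^{-k}+\varepsilon/2)n$. Now use (4.1) and $\sum_kc_k\le2^{s+s^2/4}$.

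For the second claim, put $\alpha=n/s\ge10$, $d=s-k$, and $r=\lfloor\alpha d\rfloor+1$. When $j=\lfloor\alpha\rfloor$, the $k$th event in (4.1) implies $Y_k\ge r$. By (4.2), its probability is at most

$$\binom sk\binom nr2^{-k(r-d)}.$$

For $d=0$, this equals $n2^{-s}$. For $d\ge1$, let $w=\min(d,k)$. Then $\min(r,n-r)\le1.1\alpha w$, and

$$\binom nr\le(es)^{1.1\alpha w},\qquad\binom sk\le s^{0.1\alpha w},\qquad k(r-d)\ge0.9\alpha kd\ge0.45\alpha ws.$$

Since $(es)^{1.2}\le2^{s/4}$ for $s\ge32$, each term with $d\ge1$ is at most $2^{-\alpha ws/5}\le2^{-2s}$. These $s-1$ terms sum to less than $2^{-s}$. $\square$

For generic eigenvalues and fixed $s$, the worst-case value of $J$ is therefore $(1-2^{-s}+o(1))\,n/s$ with high probability. For such eigenvalues, and for even $n\ge10s$ divisible by $s$, the Gaussian value is attained with probability tending to one, uniformly in the eigenvectors, exactly when $s-\log_2n\to\infty$.

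**4.2. Ill-conditioned residual blocks.** Corollary 3.7 concerns the Lanczos coefficients, whereas the algorithm of [4] inverts $Z_j^TR_j$. One might expect a polynomial bound for the condition number of this matrix as well. The following example rules that out for $s=2$.

**THEOREM 4.3.** *For every sufficiently large $k$, there is a positive diagonal matrix $A$ of order $n=O(k\log k)$ with $\kappa(A)\le8k+4$ and the following property. If $B\in\mathbb R^{n\times2}$ is Rademacher and $j=2k$, then with probability at least $0.9$,*

$$\rho_{j+1}\ge10^{-7}n^{-5}\qquad\text{and}\qquad\kappa(Z_j^TR_j)\ge e^{\sqrt k/5}.$$

*Proof.* Put $N=10(j+1)$ and $L=4k+2$. The spectrum of $A$ has two parts. The *bulk* consists of $N$ equispaced points from $1$ to $2$, each of multiplicity $\lceil2\log_2N\rceil$. The *outliers* are the $k$ simple eigenvalues $L(1+i/k)$, $i=1,\dots,k$. Theorem 3.5, applied to the bulk, gives the bound on $\rho_{j+1}$ with probability tending to one.

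The vectors $\mathbf b_\pm=(\mathbf b^{(1)}\pm\mathbf b^{(2)})/2$ have entries in $\{0,\pm1\}$. Their supports form a uniformly random partition of the coordinates. Their Krylov subspaces are therefore $A$-orthogonal, and $\mathbf r_\pm=R_j(1,\pm1)^T/2$ is the $j$th residual of ordinary CG for $\mathbf b_\pm$.

Except with probability $2/N$, every bulk eigenvalue occurs in both supports. Let $k_\pm$ be the numbers of outliers in the two supports. By the central limit theorem, $|k_+-k_-|\ge\sqrt k/10$ with probability tending to a limit larger than $0.92$. Assume that these events occur and, by symmetry, that $k_+<k_-$.

Let $\epsilon_m$ be the minimum of $\max_{\rm bulk}|p|$ over polynomials of degree at most $m$ with $p(0)=1$. For $m\le j$ we have $0<\epsilon_m\le1$. Multiplication by $1-2\lambda/3$ shows that $\epsilon_{m+1}\le\epsilon_m/3$.

To bound $\mathbf r_+$, multiply the optimal polynomial of degree $j-k_+$ by the factors $1-\lambda/x$, where $x$ runs over the $k_+$ outliers in the support. These factors lie in $[0,1]$ on the bulk. Since CG minimizes the $A^{-1}$-norm of the residual,

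$$\|\mathbf r_+\|\le\sqrt{2Ln}\;\epsilon_{j-k_+}.$$

To bound $\mathbf r_-$, let $m=j-k_-\ge k$. The optimal polynomial of degree $m$ equioscillates on $m+1$ bulk points. The values at zero of the Lagrange basis polynomials for these points alternate in sign, so their moduli sum to $1/\epsilon_m$; see [11]. Add the $k_-$ outliers to these points, and let $\ell_y$ be the Lagrange basis for the resulting $j+1$ nodes.

For a bulk node $y$, adding the outliers multiplies $|\ell_y(0)|$ by at most $(1-2/L)^{-k}<2$. For an outlier $y$, consider the product $|\ell_y(0)|=\prod_{x\ne y}x/|x-y|$. It has at most $k-1$ outlier factors, each at most $2k$, and at least $k+1$ bulk factors, each at most $1/(2k)$. It is therefore at most $(2k)^{-2}$. Altogether,

$$\sum_y|\ell_y(0)|\le3/\epsilon_m.$$

Every residual polynomial of degree at most $j$ satisfies $1=\sum_yp(y)\ell_y(0)$, so its modulus is at least $\epsilon_m/3$ at some node. Hence $\|\mathbf r_-\|\ge\epsilon_{j-k_-}/3$, and for large $k$,

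$$\kappa(R_j)\ge\frac{\|\mathbf r_-\|}{\|\mathbf r_+\|}\ge\frac{3^{k_--k_+}}{3\sqrt{2Ln}}\ge e^{\sqrt k/10}.$$

The claim follows because $Z_j^TR_j=R_j^TR_j$. $\square$

**5. Conclusion.** We have shown that the absence of breakdown reported in [4] is to be expected, in exact arithmetic, whenever the deflated, preconditioned matrix has enough distinct eigenvalues. For a simple spectrum, the guaranteed number of steps is within a factor $1+4/s$ of the largest possible number, up to rounding. With separated eigenvalues, the process also stays polynomially far from breakdown, for $N/(5s)$ steps with signs and for $N/s$ steps with Gaussians. The constants in these distance bounds are too large to certify a double precision computation.

Three questions remain open. For nongeneric simple spectra, the worst-case value of $J$ lies asymptotically between $n/(s+4)$ and $(1-2^{-s})n/s$, and we have not closed this gap. We do not know whether Theorem 3.5 extends to the whole range of Theorem 3.3. Finally, Theorem 4.3 uses a decoupling that is special to $s=2$, and the conditioning of the residual blocks for larger sign blocks is not determined here.
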